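# A Note on Weights, Presorting and Randomization in Center Problems With Forbidden Polygons

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hamacher and Schöbel gave a polynomial algorithm for locating the Euclidean center of $M$ facilities in the plane outside a convex polygon with $Q$ facets, and extended it to positive weights. For presorted facilities with unit weights, linear expected time is now known to suffice. We show that for presorted facilities with $W$ different positive weights the randomized complexity is $\Theta(Q+M\log(2+WQ/M))$. The lower bound holds for algebraic computation trees which may take square roots and err with probability $1/3$. In the same model we prove the tight bound $\Omega(Q+M\log\min\{M,Q\})$ for unsorted facilities with unit weights. Both lower bounds follow from a general theorem which transfers Boolean query lower bounds to randomized computation trees.

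## 1 Restricted Center Problems and Their Complexity

In the notation of [HS97], the problem $1/P/R\ \text{polyhedron}/l_2/\max$ is specified by

- existing facilities $Ex_1,\dots,Ex_M\in\mathbb R^2$,
- weights $v_1,\dots,v_M>0$, which take $W$ different values,
- a convex polygon $R$ with $Q$ facets, given by its vertices in boundary order.

One asks for the value

$$z^R=\min_{X\notin int(R)}\ \max_{m=1,\dots,M} v_m\,l_2(X,Ex_m)$$

and for the set $Opt^R$ of optimal locations. The **level set** $L_\le(z)$ of the objective function is the intersection of the balls $B(Ex_m,z/v_m)$. We have $z^R\le z$ if and only if $L_\le(z)$ contains a point outside $int(R)$.

For unit weights the algorithm of Hamacher and Schöbel [HS97] takes $O(M^3+M^2Q)$ time. Woeginger [Woe98] improved this to $O(I\log I)$ for inputs of size $I$ and gave a matching lower bound. The algorithms of Barba, Bose and Langerman [BBL14] yield expected time $O(Q+M\log\min\{M,Q\})$, and $O(M+Q)$ if the convex hull of the facilities is given. They also prove matching lower bounds for algebraic computation trees.

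We consider two questions which these results leave open.

The first concerns weights. Call an instance **presorted** if the indexed facilities are supplied in three lists, ordered lexicographically by coordinates, by second coordinate, and by weight. The convex hull can then be found in linear time, so the unit weight problem takes linear expected time. In [HS97, Section 4.1] weights require only a small change of the algorithm. Can linear time also be achieved with weights?

The second concerns randomization. The algorithms of [BBL14] are randomized, and deterministic lower bounds need not survive randomization. For example, equality of two sets of $n$ reals needs $\Omega(n\log n)$ deterministic steps, but only $O(n)$ steps if a small error probability is accepted [BKL93]. Could this happen for center problems?

We use the following model. Each inner node of a **computation tree** produces a value and branches on its sign. The value is an input number, a real constant, the sum, difference, product or quotient of two earlier values, or the square root of an earlier value. Illegal operations can be recognized from the path, so we assume that none occur. Leaves answer yes or no.

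A **randomized tree** of depth $t$ is a probability distribution on finitely many trees of depth at most $t$. It decides a problem if it is correct with probability at least $2/3$ on every instance. Real RAM algorithms with these operations and random bits are covered, by stopping them after three times their expected running time. The floor function is not allowed. Logarithms are binary.

**Theorem 1.1** *Let $1\le W\le M$ and $Q\ge3$. Consider presorted instances with at most $M$ facilities, at most $W$ different positive weights and a convex polygon with at most $Q$ facets.*

*a) Every randomized tree deciding whether $z^R\le z$ has depth $\Omega(Q+M\log(2+WQ/M))$.*

*b) $z^R$ and $Opt^R$ can be computed without error in expected time $O(Q+M\log(2+WQ/M))$.*

For $Q\le M$, linear time is therefore possible exactly if $W=O(M/Q)$.

**Theorem 1.2** *Let $M\ge2$ and $Q\ge3$. Consider instances with at most $M$ unsorted facilities of unit weight and a convex polygon with at most $Q$ facets. Every randomized tree deciding whether $z^R\le z$ has depth $\Omega(Q+M\log\min\{M,Q\})$.*

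So the running time of [BBL14] cannot be improved by accepting errors.

Our method builds on work of Grigoriev, Karpinski, Meyer auf der Heide and Smolensky. The idea of reading signs from leading terms at infinitesimally perturbed points is taken from [GKMS96] and [GKS96]. Its combination with the degree bound of Baur and Strassen [BS83] is due to [GK97] and [Gri99].

Those superlinear bounds concern unions of hyperplanes and intersections of halfspaces, where any one of many single sign changes alters the answer. In our instances the question is whether *every* candidate location is excluded by *some* facility, and in general only few single changes matter. The new step is to simulate the whole tree by a Boolean query algorithm, so that any query lower bound can be used. Hiding a hard instance in perturbations too small to affect the sorted orders goes back to Seidel [Sei85]. For recent work on presorting see [HRSW26].

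Section 2 proves the transfer theorem, which is applied in Section 3. Section 4 gives the matching algorithm, and Section 5 some extensions.

## 2 Basic Results for Randomized Computation Trees

Order $\mathbb Q^n$ lexicographically and denote its unit vectors by $e_1,\dots,e_n$. Let $K$ be the field of Hahn series $u=\sum_{\alpha\in\mathbb Q^n}c_\alpha\varepsilon^\alpha$ with real coefficients and well-ordered support. For $u\neq0$ the smallest exponent which occurs is the **order** $ord(u)$, and the sign of $u$ is the sign of the corresponding coefficient. The elements $\varepsilon_i=\varepsilon^{e_i}$ are positive and **infinitesimal**, i.e. smaller in absolute value than every positive real.

It is classical that $K$ is real closed, so a computation tree can be run on inputs from $K$. For real closures and Tarski's transfer principle we refer to [BCR98].

Fix a tree of depth $t\ge1$ with $n$ inputs. For $b\in\mathbb R^n$ and $\sigma\in\{-1,1\}^n$ we run it on

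$$x(b,\sigma)=(b_1+\sigma_1\varepsilon_1,\dots,b_n+\sigma_n\varepsilon_n).$$

Let $J(b,\sigma)$ be the set of indices $i$ such that $ord(u)_i\ne0$ for some nonzero value $u$ of this run. We show that the run depends only on these bits of $\sigma$, and that for most $b$ there are few of them.

**Lemma 2.1** *For each $b$ there is a deterministic query algorithm which, on input $\sigma$, reads only the bits $\sigma_i$ with $i\in J(b,\sigma)$ and finds the leaf reached by $x(b,\sigma)$.*

**Proof.** Let $u_1,u_2,\dots$ be the values of the run on $x(b,\sigma)$. Let $J$ be the set of indices contributed to $J(b,\sigma)$ by $u_1,\dots,u_j$, and let $\sigma'$ agree with $\sigma$ on $J$. We claim that the run on $x(b,\sigma')$ takes the same first $j$ branches, and that its next value has the same order as $u_{j+1}$, or both are zero.

Let $K_J$ be the subfield of series whose exponents have integer coordinates outside $J$. The termwise substitution

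$$\tau:\ \varepsilon^\alpha\mapsto\varepsilon^\alpha\prod_{i\notin J}(\sigma_i\sigma_i')^{\alpha_i}$$

is an automorphism of $K_J$ over $\mathbb R$. It preserves $ord$ and maps $x(b,\sigma)$ to $x(b,\sigma')$. It also preserves the sign of every element whose order vanishes outside $J$.

We show by induction on $l\le j+1$ that $u_l\in K_J$ and that the second run produces $\tau(u_l)$ at the same node. For $l\le j$ the two runs then branch alike.

Only a square root of a positive value $u_p$, $p\le j$, needs an argument. Write $u_p=c\,\varepsilon^\alpha(1+\omega)$, where $c>0$, $\alpha$ vanishes outside $J$, and $\omega\in K_J$ is infinitesimal. By the binomial series,

$$\sqrt{u_p}=\sqrt c\,\varepsilon^{\alpha/2}(1+\omega)^{1/2}\in K_J.$$

The order of this element vanishes outside $J$. Hence $\tau(\sqrt{u_p})$ is positive and equals $\sqrt{\tau(u_p)}$. This proves the claim.

After $j$ steps the query algorithm knows $\sigma$ on $J$. It completes these bits arbitrarily and obtains $ord(u_{j+1})$ by the claim. It then reads the new bits at which this order is nonzero. The claim for $j+1$ determines the next branch. ∎

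**Lemma 2.2** *There is an absolute constant $C$ with the following property. If $T_1,\dots,T_n$ are sets of $g$ reals each and $1\le k\le n$, then at most $2^{Ct}g^{n-k}$ points $b\in T_1\times\dots\times T_n$ satisfy $|J(b,\sigma)|\ge k$ for some $\sigma$.*

**Proof.** A path reads at most $t$ inputs. Its values do not involve the other $\varepsilon_i$, so $J(b,\sigma)$ consists of indices of inputs which are read. For all other indices we may take $\sigma_i=1$. We fix

- the path (at most $3^t$ choices),
- the bits $\sigma_i$ of the inputs read (at most $2^t$ choices),
- a set $I$ of $k$ indices of inputs read (at most $2^t$ choices),
- the coordinates $b_i$, $i\notin I$ ($g^{n-k}$ choices).

Let $Z$ be the set of those $b$ with these coordinates for which $x=x(b,\sigma)$ follows the path and $I\subseteq J(b,\sigma)$. It suffices to show $|Z|\le2^{O(t)}$. The path determines which values $u_j$ vanish. We replace these steps by the constant $0$.

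*Step 1: elements of known order.* Let $\partial_i$ be the derivation of $K$ given termwise by $\varepsilon^\alpha\mapsto\sigma_i\alpha_i\varepsilon^{\alpha-e_i}$. Then $\partial_ix_i=1$ and $\partial_ix_l=0$ for $l\ne i$. For $u\ne0$ we have

$$\sigma_i\varepsilon_i\,\partial_iu/u=ord(u)_i+\text{an infinitesimal}.$$

Choose reals $\gamma_1,\dots,\gamma_t$ which are linearly independent over $\mathbb Q$, and put

$$\lambda_i=\sum_{j:\,u_j\ne0}\gamma_j\,\partial_iu_j/u_j .$$

For $b\in Z$ and $i\in I$ the rational numbers $ord(u_j)_i$ are not all zero. Therefore $\sum_j\gamma_j\,ord(u_j)_i\ne0$, and $ord(\lambda_i)=-e_i$. Define

$$y_i=1/\lambda_i\quad(i\in I),\qquad y_i=x_i-b_i\quad(i\notin I).$$

Then $ord(y_i)=e_i$ for all $i$ and all $b\in Z$.

*Step 2: a short program.* We differentiate backwards as in [BS83]. If step $j$ does not read an input, then $\partial_iu_j=\sum_{p<j}a_{jp}\partial_iu_p$ with at most two terms. The coefficients do not depend on $i$ and are obtained from the values by $O(1)$ arithmetic operations. For a square root the coefficient is $1/(2u_j)$.

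For decreasing $p$ compute

$$w_p=\gamma_p/u_p+\sum_{j>p}w_ja_{jp},$$

omitting the first term if $u_p=0$. Substitute this relation into the definition of $\lambda_i$. All terms cancel except $w_j\partial_iu_j$ for the steps $j$ which read an input. So $\lambda_i$ is the sum of the $w_j$ over the steps reading $x_i$.

Hence all $y_i$, $i\in I$, are computed by one straight-line program of length $O(t)$, which is the same for all $b\in Z$.

*Step 3: a system with few solutions.* Write each quotient as an inversion followed by a product. Take $x_1,\dots,x_n$ and the results of all steps as unknowns. Each step gives an equation of degree at most two, such as $vv'=1$ for an inversion or $v^2=v'$ for a root. Add the $n$ linear equations $y_i=Y_i$, where $Y_1,\dots,Y_n$ are indeterminates.

Consider a solution in any extension field of $\mathbb R(Y)$. All its coordinates and all $Y_i$ are algebraic over $\mathbb R(x_1,\dots,x_n)$. They therefore generate a field of transcendence degree at most $n$ over $\mathbb R$, and the solution is algebraic over $\mathbb R(Y)$.

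Thus the system is zero-dimensional. By Bézout's inequality it has at most $2^{O(t)}$ solutions in the algebraic closure of $\mathbb R(Y)$.

*Step 4: counting.* Split $Z$ into $2^k\le2^t$ classes according to the signs of the $y_i$, $i\in I$. Different monomials in $y_1,\dots,y_n$ have different orders. So the $y_i$ are algebraically independent over $\mathbb R$, and the sign of a polynomial in them is the same for all $b$ in one class.

All these $b$ therefore induce the same ordering of $\mathbb R(Y)$. Let $F$ be its real closure. For each such $b$ the map $Y\mapsto y$ extends to an isomorphism of ordered fields from $F$ onto the algebraic closure of $\mathbb R(y)$ within $K$.

The run of the program on $x(b,\sigma)$ solves the system. By Step 3 it lies in the image of $F$. It thus yields a solution in $F$ in which every $x_i-b_i$ is infinitesimal. Different $b$ give different solutions, so each class has at most $2^{O(t)}$ elements. ∎

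For a Boolean function $f$ let $rq(f)$ be the smallest worst-case number of bits read by a randomized algorithm which computes $f$ with error probability at most $2/5$.

**Theorem 2.3** *Let $T_1,\dots,T_n$ be sets of $g$ reals each, let $\emptyset\ne H\subseteq T_1\times\dots\times T_n$, and let $k\ge1$ be an integer. For each $b\in H$ let $f_b$ be a Boolean function on $\{-1,1\}^n$ with $rq(f_b)\ge k$.*

*Suppose that a randomized tree of depth $t$ answers $f_b(\sigma)$ with probability at least $2/3$ on the input $(b_i+\sigma_i\eta_i)_{i=1}^n$, for all $b\in H$, all $\sigma$ and all sufficiently small reals $\eta_1,\dots,\eta_n>0$. Then*

$$t\ge k\qquad\text{and}\qquad |H|\le15\cdot2^{Ct}g^{n-k}.$$

**Proof.** There are finitely many trees, so for fixed $b$ and $\sigma$ the hypothesis is a first-order statement with real parameters. By the transfer principle it holds in $K$. The answer on $x(b,\sigma)$ is therefore $f_b(\sigma)$ with probability at least $2/3$.

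Let $p_b$ be the probability that the chosen tree has $|J(b,\sigma)|\ge k$ for some $\sigma$. Choose a tree at random, apply Lemma 2.1, and stop before a $k$-th bit is read. This computes $f_b$ with fewer than $k$ queries and error at most $1/3+p_b$. Hence $p_b>1/15$ for every $b\in H$.

Since $|J(b,\sigma)|\le t$, this gives $t\ge k$. By Lemma 2.2 we also have $\sum_{b\in H}p_b\le2^{Ct}g^{n-k}$, which gives the second inequality. ∎

## 3 Lower Bounds for Restricted Center Problems

Put $U(\varphi)=(\cos\varphi,\sin\varphi)$. For $0<\delta\le\pi/2$ and $r>0$ let

$$\rho(r)=\sqrt{1+r^2+2r\cos\delta}.$$

The squared distance between $aU(\varphi)$ and $-rU(\theta)$ is $a^2+r^2+2ar\cos(\varphi-\theta)$. Measuring differences of angles along the circle, we obtain two properties of the ball $B(-rU(\theta),\rho(r))$:

(1) It misses $U(\varphi)$ if and only if $|\varphi-\theta|<\delta$.

(2) It misses $aU(\varphi)$ if $a>1$ and $|\varphi-\theta|\le\delta$.

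Both lower bounds use the following situation, with integers $N,s\ge1$ and $g\ge2$.

The polygon $R$, the level $z$ and some **fixed facilities** are given. The level set of the fixed facilities has exactly $Ng$ points outside $int(R)$. These are the **targets**

$$U(\varphi_{\beta q}),\qquad\beta=1,\dots,N,\quad q=1,\dots,g.$$

Their angles differ pairwise by at least $4\delta$, and $\varphi_{\beta q}-\delta\not\equiv\pi\pmod{2\pi}$.

To each **block** $\beta$ we add $gs$ **movable facilities**, so that there are $n=Ngs$ in all. The $i$-th one has location $-r_iU(\theta_i)$ and weight $z/\rho(r_i)$, where $r_i>0$ is fixed. Only the angles $\theta_i$ vary. Each stays within $\delta$ of one of the angles $\varphi_{\beta q}-\delta$ of its block.

**Lemma 3.1** *Every randomized tree deciding $z^R\le z$ on these instances has depth $\Omega(n\log g)$.*

**Proof.** Put $x_i=\tan(\theta_i/2)$, so that $U(\theta_i)=(1-x_i^2,\,2x_i)/(1+x_i^2)$. Every input number is a constant or is obtained from one $x_i$ in $O(1)$ steps. Increasing the depth by a constant factor, we obtain a randomized tree of depth $t$ which decides $z^R>z$ from $x_1,\dots,x_n$.

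For $i$ in block $\beta$ let

$$T_i=\{\tan((\varphi_{\beta q}-\delta)/2):q=1,\dots,g\}.$$

A point $b\in T_1\times\dots\times T_n$ assigns to each movable facility a target of its block. By (1), the ball of facility $i$ misses exactly this target if $x_i$ is slightly larger than $b_i$. It misses no target if $x_i$ is slightly smaller.

Divide the facilities of each block into $s$ fixed sets of size $g$. Let $H$ consist of those $b$ which assign each of these sets bijectively to the targets of the block. Then $|H|=(g!)^{Ns}\ge(g/3)^n$.

We have $z^R>z$ if and only if every target is missed by some ball. For $b\in H$ the answer near $b$ is therefore an AND of $Ng$ ORs on disjoint sets of $s$ sign bits. By Lemma A.1 of the Appendix we may apply Theorem 2.3 with $k=\lceil n/20\rceil$. It gives

$$t\ge\frac n{20}\qquad\text{and}\qquad Ct\ge\frac n{20}\log g-n\log3-\log15 .$$

By the first inequality the subtracted terms are $O(t)$. Hence $t=\Omega(n\log g)$. ∎

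Lemma A.2 provides the bound $\Omega(M+Q)$ in the setting of either theorem. It remains to obtain the logarithmic factors.

**Proof of Theorem 1.1 a).** With $Q'=\min\{Q,M\}$ we have

$$M\log(2+WQ/M)\le M\log(2+WQ'/M)+Q.$$

By Lemma A.2 we may therefore assume $Q\le M$ and $WQ/M\ge16$. In particular $W,Q\ge16$. Put

$$N=\left\lfloor\frac{M-1}{W-1}\right\rfloor,\qquad g=\min\left\{W-1,\left\lfloor\frac{Q-4}N\right\rfloor\right\},\qquad s=\left\lfloor\frac{W-1}g\right\rfloor .$$

From $1\le N\le2M/W$ we get $g\ge WQ/(8M)\ge2$. Moreover $(M-1)/4\le n\le M-1$.

Choose different angles $\psi_1,\dots,\psi_N\in(0,\pi/2)$ and numbers $r^{(1)},\dots,r^{(gs)}>0$ such that no two of the points $-r^{(w)}U(\psi_\beta)$ agree in either coordinate. A generic choice will do. The $w$-th movable facility of every block uses $r^{(w)}$. Put $\varphi_{\beta q}=\psi_\beta+4q\delta$.

For small $\delta$ the conditions on the target angles hold. The angles of the movable facilities of block $\beta$ lie in $[\psi_\beta,\psi_\beta+4g\delta]$. So for small $\delta$ the three sorted orders do not depend on the $\theta_i$, and the instances can be supplied presorted.

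There is one fixed facility. It lies at the origin and has weight $1$. We take $z=1$ and

$$R=[-2,2]^2\cap\bigcap_{\beta,q}\{X:\langle X,U(\varphi_{\beta q})\rangle\le1\}.$$

The points of the unit ball outside $int(R)$ are exactly the targets. There are at most $M$ facilities, at most $gs+1\le W$ weights and at most $Ng+4\le Q$ facets. Lemma 3.1 gives depth $\Omega(n\log g)=\Omega(M\log(2+WQ/M))$. ∎

**Proof of Theorem 1.2.** By Lemma A.2 we may assume $\min\{M,Q\}\ge12$. Put

$$N=1,\qquad g=\left\lfloor\frac{\min\{M,Q\}}4\right\rfloor,\qquad s=\left\lfloor\frac Mg\right\rfloor-2,\qquad\delta=\frac{\pi}{2g}.$$

We take $z=\rho(1)$ and all $r_i=1$, so that the movable facilities have unit weight.

Place $2g$ fixed facilities of unit weight at $-U((2l+1)\delta)$, $l=0,\dots,2g-1$. By (1) and (2), the points of norm at least $1$ in their level set are exactly the points $U(2l\delta)$.

Let $R$ be the regular $g$-gon whose facets touch the unit circle at $U(4q\delta)$, $q=1,\dots,g$. These $g$ points are the targets. Since $4q-1$ is odd, $(4q-1)\delta\not\equiv\pi\pmod{2\pi}$.

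There are $n+2g\le M$ facilities, and $n\ge M-3g\ge M/4$. Lemma 3.1 completes the proof. ∎

## 4 Optimal Algorithm for Presorted Center Problems

We now prove Theorem 1.1 b). The tools are standard: pairing of facilities [Meg83], cuttings [Cha93], and Chan's reduction of optimization to decision [Cha99]. The point is to merge only about $WQ/M$ weight classes at a time.

A **subproblem** $(S,E)$ consists of two lists. The list $S$ contains $m$ facilities, grouped by weight and sorted lexicographically within each class. The list $E$ contains $p$ closed segments of $\partial R$, possibly points, which are in boundary order and overlap only in endpoints. Let $\Phi_S$ be the objective function of $S$. The **value** of $(S,E)$ is the minimum of $\Phi_S$ on the segments of $E$.

**Lemma 4.1** *Given $z$ and an integer $G\ge2$, the intersections of all segments of $E$ with $\{\Phi_S\le z\}$, or with $\{\Phi_S<z\}$, can be computed in time $O(m\log G+(1+W/G)p)$.*

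**Proof.** We restrict attention to the range of first coordinates common to all balls. There, an intersection of balls is bounded by an envelope of upper semicircles and an envelope of lower semicircles.

Within one weight class the upper semicircles are translates of one concave function. The difference of two of them is monotone, in the direction given by the order of their centers. Their envelope is therefore found in linear time by the stack scan used for lines sorted by slope. The same holds for the lower semicircles.

Form $\lceil W/G\rceil$ groups of at most $G$ classes. Two different circles meet at most twice, so an envelope of $j$ semicircles has $O(j)$ pieces. Balanced merging within all groups takes $O(m\log G)$ time.

Since $R$ is convex, $E$ splits into $O(1)$ sequences which are monotone in the first coordinate. For a group of $j$ facilities, a simultaneous sweep intersects all segments with its level set, or with the interior of that set, in time $O(j+p)$. Each result is an interval. For each segment we finally intersect the intervals of all groups. ∎

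**Lemma 4.2** *There is a constant $c$ such that, for $m,p\ge5$, a subproblem can be split in time $O(m+p)$ into at most $c$ subproblems with at most $4m/5$ facilities and $4p/5$ segments each. Its value is the minimum of their values.*

**Proof.** Form $\lfloor m/2\rfloor$ disjoint pairs of facilities. For each pair, the difference of the squared weighted distances to $X$ is an affine function of $\hat X=(X,\langle X,X\rangle)\in\mathbb R^3$.

By [Cha93], for any set of planes one can in linear time cover $\mathbb R^3$ by $O(1)$ closed, possibly unbounded simplices such that the interior of each meets at most half of the planes. We apply this to the zero sets of the nonconstant differences.

On each simplex $\Delta$ at least half of the differences do not change sign. From each of these pairs we delete a dominated facility. The remaining list $S_\Delta$ has at most $m-(m-1)/4\le4m/5$ elements, and $\Phi_{S_\Delta}(X)=\Phi_S(X)$ whenever $\hat X\in\Delta$.

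On a segment, the condition $\hat X\in\Delta$ consists of $O(1)$ quadratic inequalities and defines $O(1)$ closed subsegments. We cut the resulting list of $O(p)$ segments into $O(1)$ sublists of length at most $4p/5$, and combine each nonempty sublist with $S_\Delta$. ∎

If $m<5$ or $p<5$, we call the subproblem **small**. It is solved in time $O(mp)=O(m+p)$ by prune and search on each segment [Meg83], [Dye86]. Indeed, the distance functions of a pair cross at most twice on a line, so two median tests discard a constant fraction of the facilities.

Fix an integer $\ell$ with $(1+\ell\ln c)(4/5)^\ell\le1/2$, and put $G=\lceil2+WQ/M\rceil$.

**Algorithm for presorted restricted center problems**

**Input:** presorted facilities with positive weights, convex polygon $R$

**Output:** $z^R$ and $Opt^R$

1. Compute the unrestricted weighted center $X^*$. If $X^*\notin int(R)$, **output** $X^*$ and its objective value and stop.
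2. Let $S$ contain all facilities and $E$ all facets. Compute $z^R$ as the value of $(S,E)$ by the following recursion.

   a) Apply Lemma 4.2 for $\ell$ rounds, solving small subproblems directly. Let $z$ be the best value found, or $\infty$ if there is none.

   b) **For all** remaining subproblems, in random order, **do**: test by Lemma 4.1 whether the value is less than $z$. If so, compute it recursively and update $z$.

   c) Return $z$.
3. **Output** $z^R$ and $Opt^R=L_\le(z^R)\cap\partial R$, using Lemma 4.1.

If $X^*\in int(R)$, all optimal locations lie on $\partial R$ [HS97, Theorem 2.1 and Section 4.1]. So the algorithm is correct. Step 1 takes linear time [Dye86], and so does forming $S$ from the sorted lists.

Put $D=Q+M\log G$. Let $T(\mu)$ be the largest expected time of the recursion on subproblems with $m\le\mu M$ and $p\le\mu Q$. Since $W/G\le M/Q$, each test costs $O(\mu D)$.

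In Step 2b) the $j$-th subproblem improves on all earlier ones with probability at most $1/j$. The expected number of recursive calls is thus at most $1+\ell\ln c$, and

$$T(\mu)\le(1+\ell\ln c)\,T\big((4/5)^\ell\mu\big)+O(\mu D).$$

By the choice of $\ell$ we get $T(1)=O(D)$. Step 3 also costs $O(D)$. This proves Theorem 1.1 b). ∎

## 5 Extensions

### 5.1 Nearly equal weights and further sorted orders

In the proof of Theorem 1.1 a) the numbers $r^{(w)}$ may be arbitrarily small. Since $1\le\rho(r)\le1+r$, the lower bound holds even if all weights lie in $[1-\eta,1]$, for any prescribed $\eta>0$.

A generic choice also separates the origin and the points $-r^{(w)}U(\psi_\beta)$ along any finite set of directions fixed in advance. Sorting along these directions therefore does not make the constructed instances easier.

### 5.2 Other restricting sets

Both lower bounds apply to the disjoint unions and non-convex polygons of [HS97, Sections 4.2 and 4.3], which include the convex case. Lemma 4.1 uses convexity, and we claim the upper bound only for convex $R$.

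### 5.3 Arbitrary Boolean functions

Theorem 2.3 gives the right order of magnitude for every Boolean function.

**Corollary 5.1** *Let $f$ be a nonconstant Boolean function on $\{-1,1\}^n$. Let $h:\mathbb R\to\{-1,1\}$ change sign at each of $g\ge2$ points and be constant on each of the remaining open intervals. The smallest depth of a randomized tree computing $f(h(x_1),\dots,h(x_n))$ is $\Theta(rq(f)\log g)$.*

**Proof.** For the upper bound, answer each query by binary search, and reduce the error to $1/3$ by a constant number of repetitions. For the lower bound, let each $T_i$ consist of the $g$ points and let $H=T_1\times\dots\times T_n$. Each $f_b$ is $f$ with some inputs negated. Theorem 2.3 gives $g^{rq(f)}\le15\cdot2^{Ct}$ and $t\ge1$. ∎

## APPENDIX

The first lemma is well known. We include a proof for completeness.

**Lemma A.1** *Let $f$ be the AND of $a$ ORs on disjoint groups of $s$ bits. Then $rq(f)\ge as/20$.*

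**Proof.** Consider an algorithm with error at most $2/5$ which reads at most $k$ bits, none of them twice. Place exactly one true bit in each group, uniformly and independently. Changing a true bit changes the answer, so each true bit is read with probability at least $1/5$. The expected number of true bits found is therefore at least $a/5$.

Call a query early if fewer than $s/2$ bits of its group have been read before. Given the past, an early query finds a true bit with probability at most $2/s$. At most $2k/s$ groups receive a query which is not early. The expected number of true bits found is thus at most $4k/s$, and $k\ge as/20$. ∎

**Lemma A.2** *Every randomized tree deciding $z^R\le1$ has depth $\Omega(M+Q)$, even for presorted instances with unit weights and convex $R$.*

**Proof.** If changing one part of the input changes the answer, that part must be read with probability at least $1/3$. We give instances with $Q$ and with $M-1$ disjoint parts of this kind.

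First take one facility at the origin and a regular $Q$-gon centered there, with inradius slightly larger than $1$. Moving any one vertex a little towards the origin preserves convexity and gives $z^R\le1$.

Next take one facility at the origin and a triangle which contains the unit ball and touches it only at $P=(0,1)$. Place $M-1$ further facilities at distance $1$ from $P$, so that no two facilities agree in either coordinate. Then $z^R=1$. Moving any one of these $M-1$ facilities slightly away from $P$ preserves the sorted orders and gives $z^R>1$. ∎
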